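# Exponential Convergence of Safe Output-Regulation Flows at Degenerate KKT Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Ren, Liu, Wang, Su and Shi recently proposed an optimization flow that regulates equality constraints by proportional–integral feedback and enforces inequality constraints by a control barrier function (CBF) filter. They proved local exponential convergence under constant rank of the equality Jacobian, linear independence of the active inequality gradients, strict complementarity, and a curvature condition. This paper proves it under quadratic growth of the augmented Lagrangian, together with the Mangasarian–Fromovitz or constant-rank qualification for the inequalities alone. The gain condition is explicit, covers all gains allowed by the earlier theorem, and has an optimal worst-case constant. We also prove a converse: for the standard linear CBF, quadratic growth is necessary and sufficient for the exponential estimate at all large proportional gains. Finally, we remove linear independence from the convergence theorem on a connected component of the safe set and add an exponential rate to it.

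## 1. Introduction

Optimization flows that run in real time often have to respect inequality constraints at every instant, while equality constraints are needed only in the limit. The inequality-CBF-filtered output-regulation (ICBF-OR) flow of Ren et al. [1] is designed for this situation. Its local convergence theorem [1, Theorem 1] is proved by linearization, under assumptions that keep the binding set of the filter fixed. These assumptions exclude redundant and weakly active inequalities.

Other exponential results for such flows also require regularity or convexity. The safe gradient flow of Allibhoy and Cortés [2] is exponentially stable under the linear independence constraint qualification (LICQ), strict complementarity, and second-order sufficiency. The safe monotone flow [3] is contracting for strongly monotone problems on polyhedra when the barrier gain is large. The PID saddle-point dynamics of [4], which have no safety filter, converge exponentially for regular equality constraints and for strongly convex problems with affine constraints.

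More is known for discrete algorithms. Anitescu [5] proved linear convergence of a sequential quadratic programming method under the Mangasarian–Fromovitz constraint qualification (MFCQ) and quadratic growth. Fernández and Solodov [6] proved it for the augmented Lagrangian method under second-order sufficiency at one multiplier. These results suggested our hypotheses, but they do not cover the ICBF-OR flow. Its integrator runs concurrently with the filtered primal motion, and without LICQ a quadratic-program feedback need not even be locally Lipschitz [7].

In this paper, we replace linearization by a Lyapunov argument. It combines the classical primal–dual distance [8], the augmented Lagrangian, and the energy used for the global analysis in [1]. Our contributions are as follows.

- We prove local exponential convergence without equality regularity, LICQ, or strict complementarity. No single multiplier has to satisfy a second-order sufficient condition. The result contains [1, Theorem 1].
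- We prove that quadratic growth is necessary. We also show that the worst-case gain constant and the exponent in our estimate are optimal.
- We extend the safe-component result [1, Theorem 2] to linearly dependent binding constraints, and obtain an exponential rate under quadratic growth.

Section 2 states the problem and recalls the flow. Section 3 gives the convergence results, Section 4 discusses their sharpness, and Section 5 concludes. The appendices contain the proofs.

*Notation:* Norms are Euclidean, $\|y\|_K^2:=y^\top Ky$, and $[y]_+$ is the positive part. Inequalities between vectors hold entry by entry. The letters $c,C$ denote positive constants that may change from line to line.

## 2. Problem Formulation and Preliminaries

### 2.1 Constrained Optimization Problem

Consider

$$
\min_{x\in\mathbb R^n}f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le0, \tag{1}
$$

where $f$, $h:\mathbb R^n\to\mathbb R^p$ and $g:\mathbb R^n\to\mathbb R^m$ are $C^2$. Let $H,G$ be the Jacobians of $h,g$. Define the safe set $\mathcal S:=\{x:g(x)\le0\}$ and the functions

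$$
\mathcal L(x,z,\mu):=f+z^\top h+\mu^\top g,\qquad P_\kappa(x,z):=f+z^\top h+\tfrac\kappa2\|h\|^2 .
$$

Fix a Karush–Kuhn–Tucker (KKT) triple $(x^\star,z^\star,\mu^\star)$ with active set $\mathcal A$. Write $\xi^\star:=(x^\star,z^\star)$, $H_\star:=H(x^\star)$, $A:=G_{\mathcal A}(x^\star)$ and $Q(\mu):=\nabla^2_{xx}\mathcal L(x^\star,z^\star,\mu)$. Define

$$
\mathcal M(z):=\{\mu:(x^\star,z,\mu)\text{ is a KKT triple}\},\quad
\mathcal Z:=\{z:\mathcal M(z)\ne\emptyset\},\quad
\mathcal E:=\{x^\star\}\times\mathcal Z .
$$

These sets are polyhedra and may be unbounded.

**Assumption 1 (Inequality qualification).** One of the following holds at $x^\star$.

- MFCQ: $Ad<0$ for some $d$.
- Constant rank: for each $J\subseteq\mathcal A$, the rank of $G_J(x)$ is constant near $x^\star$.

**Assumption 2 (Quadratic growth).** There are $\kappa\ge0$ and $c>0$ such that $P_\kappa(x,z^\star)\ge f(x^\star)+c\|x-x^\star\|^2$ for all $x\in\mathcal S$ near $x^\star$.

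Assumption 1 does not involve $h$, persists at nearby points of $\mathcal S$, and always holds for affine $g$.

**Remark 1.** Call $d$ critical if $H_\star d=0$, $Ad\le0$ and $\nabla f(x^\star)^\top d=0$. Assumption 2 holds whenever each nonzero critical $d$ satisfies $d^\top Q(\mu)d>0$ for some $\mu\in\mathcal M(z^\star)$, which may depend on $d$.

Indeed, otherwise there are points $x_k=x^\star+d_k\in\mathcal S$ with $0\neq d_k\to0$ and $P_k(x_k,z^\star)-f(x^\star)\le\|d_k\|^2/k$. For each $\mu\in\mathcal M(z^\star)$, the left side equals

$$
\tfrac12d_k^\top Q(\mu)d_k-\mu^\top g(x_k)+\tfrac k2\|h(x_k)\|^2+o(\|d_k\|^2).
$$

Any limit point $d$ of $d_k/\|d_k\|$ is therefore critical and has $d^\top Q(\mu)d\le0$ for all such $\mu$, a contradiction.

We use three classical results.

- *Error bound* [9, 10, 11]. Under Assumption 1, $\operatorname{dist}(y,\mathcal S)\le C\|[g(y)]_+\|$ for $y$ near $x^\star$.
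- *Hoffman's bound* [12]. The distance to the solution set of a consistent system of linear equations and inequalities is at most a constant times the residual. The constant depends only on the coefficient matrix.
- *Nagumo's theorem* [13]. A continuous vector field on a locally closed subset of Euclidean space, with values in its tangent cones, has a local solution in that set from every point.

### 2.2 The ICBF-OR Flow

Let $K_p,K_i$ be symmetric positive definite, and set

$$
P(x,z):=f+z^\top h+\tfrac12\|h\|_{K_p}^2,\qquad b:=-g(x).
$$

As in [1], let each $\alpha_j$ be $C^1$ with $\alpha_j(0)=0$ and $\alpha_j'>0$ on $[0,\infty)$, and let $\alpha$ act componentwise. The flow is

$$
\dot x=v(x,z):=\underset{G(x)u\le\alpha(b)}{\arg\min}\ \tfrac12\|u+\nabla_xP(x,z)\|^2,\qquad \dot z=K_ih(x). \tag{2}
$$

The program is feasible for $x\in\mathcal S$, since $u=0$ is admissible. Its optimizer is characterized by the existence of a *filter multiplier* $\lambda$ with

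$$
v+\nabla_xP+G^\top\lambda=0,\qquad 0\le\lambda\ \perp\ \alpha(b)-Gv\ge0. \tag{3}
$$

A *solution* is a maximal $C^1$ curve $\xi=(x,z)$ in $\mathcal S\times\mathbb R^p$ that satisfies (2). Solutions are not assumed to be unique. The equilibria are exactly the pairs that extend to KKT triples [1, Lemma 1].

By (3), the quantity $\lambda^\top\alpha(b)=-v^\top(v+\nabla_xP)$ does not depend on the choice of $\lambda$, and along solutions

$$
\dot P=-\|v\|^2-\lambda^\top\alpha(b)+\|h\|_{K_i}^2. \tag{4}
$$

## 3. Existence and Convergence Analysis

### 3.1 Existence of Solutions

**Lemma 1 (Bounded multipliers and existence).** Suppose the qualification in Assumption 1 holds at $x_0\in\mathcal S$, and let $z_0\in\mathbb R^p$. On a neighborhood of $(x_0,z_0)$ in $\mathcal S\times\mathbb R^p$, filter multipliers can be chosen uniformly bounded, $v$ is continuous, and a solution starts from every point. Under MFCQ, all filter multipliers are uniformly bounded there.

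The next identity was obtained in [1] under LICQ. Set $\psi_j:=\alpha_j'\alpha_j$ and

$$
W:=\tfrac12\|v\|^2+\lambda^\top\alpha(b)+\tfrac12\|h\|^2_{K_i},\qquad \Sigma:=\nabla^2_{xx}P+\sum_j\lambda_j\nabla^2g_j .
$$

**Lemma 2 (Energy identity).** Along a solution on which the qualification holds, $W$ is locally Lipschitz in time. For almost every $t$ and every filter multiplier at $\xi(t)$,

$$
\dot W=-v^\top\Sigma v-\lambda^\top\psi(b). \tag{5}
$$

### 3.2 Local Convergence

Let $\gamma:=\min_{j\in\mathcal A}\alpha_j'(0)$, with $\gamma:=1$ if $\mathcal A=\emptyset$. Let $\rho\in[0,\infty]$ be the smallest number such that

$$
d^\top\bigl(Q(\mu)+\kappa H_\star^\top H_\star\bigr)d\ge-\rho
$$

for all $\mu\in\mathcal M(z^\star)$ and all unit vectors $d$ with $\mu_j\nabla g_j(x^\star)^\top d=0$ for every $j$. Define

$$
\theta:=\frac{2\rho}{\gamma(\gamma+\rho)}\in\Bigl[0,\frac2\gamma\Bigr],
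$$

with $\theta:=2/\gamma$ if $\rho=\infty$.

**Theorem 1 (Local exponential convergence).** Suppose Assumptions 1 and 2 hold and

$$
K_p\succeq\kappa I+\theta K_i. \tag{6}
$$

Then there are $C,\beta>0$ such that every solution starting sufficiently near $\xi^\star$ exists for all $t\ge0$, converges to some $\bar\xi\in\mathcal E$, and satisfies

$$
\|\xi(t)-\bar\xi\|\le Ce^{-\beta t}\operatorname{dist}(\xi(0),\mathcal E)^{1/2}. \tag{7}
$$

Suppose in addition that one of the following holds:

- **(L)** $\alpha_j(s)=\gamma s$ for all $j\in\mathcal A$;
- **(I)** $A$ has full row rank.

Then

$$
\|\xi(t)-\bar\xi\|\le Ce^{-\beta t}\operatorname{dist}(\xi(0),\mathcal E). \tag{8}
$$

In particular, $K_p\succeq\kappa I+(2/\gamma)K_i$ always suffices, so $\rho$ need not be known.

**Remark 2.** Theorem 1 contains [1, Theorem 1]. There, (I) holds, $\mu^\star_{\mathcal A}>0$, and $Q(\mu^\star)+\kappa H_\star^\top H_\star$ is positive definite on $\ker A$. This gives the classical second-order sufficient condition for minimizing $P_\kappa(\cdot,z^\star)$ over $\mathcal S$, so Assumption 2 holds with the same $\kappa$. Moreover, $\mathcal M(z^\star)=\{\mu^\star\}$ and $\rho=\theta=0$. Thus (8) holds for every $K_i$ and every $K_p\succeq\kappa I$, with no rank condition on $H$.

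**Remark 3.** The following example is modeled on the one in [5]. In $\mathbb R^3$, take

$$
f=x_3,\quad h=x_1x_2,\quad g_{1,2}=\pm(x_1^2-x_2^2)-x_3,\quad g_{3,4}=\pm2x_1x_2-x_3,
$$

and $\xi^\star=0$. The rank of $H$ is not constant and LICQ fails. Every Lagrangian Hessian has zero trace on the critical plane $\{d_3=0\}$, so second-order sufficiency fails at every multiplier. However, MFCQ holds for $g$, and $x_3\ge(x_1^2+x_2^2)/\sqrt2$ on $\mathcal S$. Hence Theorem 1 applies with $\kappa=0$ and $\rho=2$. For $\alpha_j(s)=s$, it gives (8) whenever $K_p\ge\frac43K_i$.

The growth assumption is also necessary.

**Theorem 2 (Converse).** Suppose Assumption 1 holds, fix $K_i$ and $\alpha$, and let $K_p=k_pI$. Call $k_p$ *admissible* if all solutions starting near $\xi^\star$ exist for $t\ge0$ and satisfy (8), with neighborhood and constants that may depend on $k_p$. If the admissible gains are unbounded, then Assumption 2 holds.

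Consequently, under (L) or (I), the following are equivalent:

1. Assumption 2 holds for some $\kappa$.
2. All sufficiently large $k_p$ are admissible.
3. The set of admissible $k_p$ is unbounded.

### 3.3 Convergence in the Inequality-Feasible Set

Let $\mathcal S^\star$ be a connected component of $\mathcal S$.

**Theorem 3 (Safe-component convergence).** Let $K_p=k_pI$ with $k_p>\kappa_0\ge0$, and suppose:

- **(a)** At each $x\in\mathcal S^\star$, $H(x)$ has full row rank, and some $d\in\ker H(x)$ satisfies $\nabla g_j(x)^\top d<0$ for all active $j$.
- **(b)** The sublevel sets of $\|h\|$ in $\mathcal S^\star$ are bounded.
- **(c)** At each point of $\mathcal S^\star\times\mathbb R^p$, some filter multiplier satisfies
$$v^\top\bigl(\nabla^2_{xx}\mathcal L(x,z+k_ph,\lambda)+\kappa_0H^\top H\bigr)v\ge0.$$

Then every solution starting in $\mathcal S^\star\times\mathbb R^p$ exists for all $t\geq0$ and is bounded, and all its limit points are equilibria. If one limit point satisfies Assumption 2 with $\kappa=k_p$, the solution converges to that point exponentially.

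Conditions (a) and (c) are among the hypotheses of [1, Theorem 2], and (b) is derived from those hypotheses in its proof. Theorem 3 drops the uniform linear independence of the binding gradients and the restriction $z(0)=0$.

## 4. Discussion: Sharpness of the Local Theorem

Safety filters are known to create undesired equilibria and limit cycles [14]. At a degenerate minimizer, the filter can destabilize the minimizer itself. It slows the decay of $h$ while the integrator continues to accumulate it. The term $\theta K_i$ in (6) compensates for this effect.

**Proposition 1 (The constant 2 is optimal).** For every $\tau<2$, there is an instance satisfying MFCQ for $g$, condition (L), and Assumption 2 with $\kappa=0$, in which $K_p\succ(\tau/\gamma)K_i$ and $\xi^\star$ is unstable.

**Proposition 2 (The exponent is optimal).** Under the hypotheses for (7), the exponent $1/2$ cannot be replaced by a larger universal exponent.

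Assumption 1 cannot be dropped either, or replaced by the error bound that it implies. Take $f=x^2/2$, $h=x$, $g=-x^2$ and $\alpha(s)=2s$. Then $\mathcal S=\mathbb R$, $\mathcal E=\{0\}$, and Assumption 2 holds. For any gains and any $x_0>0$, the curve

$$
x=x_0e^{-t},\qquad z=K_ix_0(1-e^{-t})
$$

is a solution. Its limit is not in $\mathcal E$.

## 5. Conclusion

Under a qualification on the inequalities alone, quadratic growth gives local exponential convergence of the ICBF-OR flow. For the standard linear CBF, it characterizes the estimate (8) at large proportional gains. The margin $(2/\gamma)K_i$ is optimal over this problem class. We have not determined whether $\theta$ is optimal for each finite $\rho>0$, and we have not treated the approximate flow of [1].

## Appendix A. Proofs of Lemmas 1 and 2

*Lemma 1.* Projection onto a closed convex set containing $0$ does not increase norms, so $\|v\|\le\|\nabla_xP\|$. By (3), $G^\top\lambda$ and $\lambda^\top\alpha(b)$ are locally bounded. Hence $\lambda_j$ is bounded when $g_j(x_0)<0$, and the vector

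$$
q:=\sum_{j:\,g_j(x_0)=0}\lambda_j\nabla g_j(x)
$$

is bounded.

Under MFCQ, pairing $q$ with the MFCQ direction bounds the remaining $\lambda_j$. Under constant rank, Carathéodory's theorem lets us write $q$ as a nonnegative combination of independent gradients without enlarging the support. This preserves (3). These gradients are also independent at $x_0$, hence uniformly independent nearby, so the coefficients are bounded.

Limits of bounded solutions of (3) solve (3), and the optimizer is unique. Thus $v$ is continuous. Finally, (3) gives $[g(x+tv)]_+=o(t)$ as $t\downarrow0$. By the error bound, $v$ is tangent to $\mathcal S$, and Nagumo's theorem applies. ∎

*Lemma 2.* For $\nu\ge0$, let

$$
\widehat W(\xi,\nu):=\tfrac12\|\nabla_xP+G^\top\nu\|^2+\nu^\top\alpha(b)+\tfrac12\|h\|_{K_i}^2 .
$$

Since $\frac12\|y\|^2\ge-v^\top y-\frac12\|v\|^2$ and $Gv\le\alpha(b)$,

$$
\widehat W(\xi,\nu)\ge-v^\top\nabla_xP-\tfrac12\|v\|^2+\tfrac12\|h\|_{K_i}^2=W(\xi),
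$$

with equality at filter multipliers. By Lemma 1, $W$ is locally the minimum of the $C^1$ function $\widehat W$ over a fixed compact set of $\nu$. It is therefore locally Lipschitz.

Let $W(\xi(\cdot))$ be differentiable at $t>0$, and let $\lambda$ be a filter multiplier there. The function $\widehat W(\xi(\cdot),\lambda)$ touches it from above at $t$, so their derivatives agree:

$$
\dot W=-v^\top(\Sigma v+H^\top K_ih)-\sum_j\lambda_j\alpha_j'(b_j)\nabla g_j^\top v+h^\top K_iHv .
$$

Complementarity gives (5). ∎

## Appendix B. Proof of Theorem 1

Normalize $x^\star=0$ and $f(0)=0$. Since $v$ is continuous and vanishes at $\xi^\star$, the constraints outside $\mathcal A$ do not bind nearby. We delete them, so that $g(0)=0$ and $A=G(0)$.

We work in a small open ball $\mathcal B$ around $\xi^\star$, with $x\in\mathcal S$. All multipliers are taken from a fixed bounded set. This is possible for filter multipliers by Lemma 1, and for $\mathcal M(\zeta)$ with $\zeta\in\mathcal Z$ near $z^\star$ by Hoffman's bound. The symbol $o(1)$ denotes a quantity that tends to zero uniformly as $\mathcal B$ shrinks, and $o(y)$ means $o(1)\,y$. Write $\Delta:=\operatorname{dist}(\xi,\mathcal E)$.

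*Step 1: Pointwise estimates.*

We first show that

$$
c\Delta\le\|x\|+\|v\|\le C\Delta. \tag{9}
$$

By (3), $\nabla_x\mathcal L(0,z,\lambda)=-v+O(\|x\|)$. Hoffman's bound for the set of KKT multiplier pairs gives the left inequality.

For the right inequality, let $(0,\zeta)\in\mathcal E$ be nearest to $\xi$. Hoffman's bound gives $\nu\in\mathcal M(\zeta)$ with $\|\nu-\lambda\|\le C(\|v\|+\Delta)$. Since $v=G^\top(\nu-\lambda)+O(\Delta)$, (3) yields

$$
\|v\|^2\le(\nu-\lambda)^\top\alpha(b)+C\Delta\|v\|\le C\Delta(\|v\|+\Delta).
$$

This proves (9). In particular, $\|\dot\xi\|\le C\Delta$.

Next, let $\nu\ge0$ be bounded with $\nabla_x\mathcal L(0,z^\star,\nu)=o(1)$. Then there is $\mu$ with

$$
\mu\in\mathcal M(z^\star),\qquad\mu-\nu=o(1),\qquad\mu\le(1+o(1))\nu. \tag{10}
$$

Indeed, any bounded sequence $\nu_k\ge0$ with residuals tending to zero has a subsequence converging to some $\mu\in\mathcal M(z^\star)$. For every $\epsilon>0$, this subsequence eventually satisfies $\|\mu-\nu_k\|\le\epsilon$ and $\mu\le(1+\epsilon)\nu_k$. So no sequence can violate (10).

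For such $\nu,\mu$, and for $\zeta-z^\star=o(1)$, expanding $h$ and $g$ gives

$$
\nabla_x\mathcal L(0,\zeta,\nu)^\top x=(\zeta-z^\star)^\top h+(\mu-\nu)^\top b+o(\|x\|^2). \tag{11}
$$

Apply this with $\zeta\in\mathcal Z$ and $\nu\in\mathcal M(\zeta)$. The left side vanishes, so (10) gives

$$
P_\kappa(x,\zeta)\ge P_\kappa(x,z^\star)-o(1)\bigl(\nu^\top b+\|x\|^2\bigr).
$$

Stationarity gives $\nu^\top b=P_\kappa(x,\zeta)+O(\|x\|^2)$. Assumption 2 therefore provides $c_1>0$ with

$$
P_\kappa(x,\zeta)\ge c_1\|x\|^2 \tag{12}
$$

for all $(x,\zeta)\in\mathcal S\times\mathcal Z$ in a fixed neighborhood of $\xi^\star$.

*Step 2: Removal of the first-order slack.*

The functions $P$ and $W$ contain terms of first order in $b$, which must be subtracted to obtain (8). We treat (L), (I), and the general case (G) together.

Take a solution and put $\delta:=\Delta(0)$. If $\delta=0$, the solution is constant by $\|\dot\xi\|\le C\Delta$, so assume $\delta>0$. Let $\hat\xi=(0,\hat z)\in\mathcal E$ be nearest to $\xi(0)$. Choose $\hat\mu\in\mathcal M(\hat z)$ and set $E:=\|\xi-\hat\xi\|$. By (3) and (9),

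$$
A^\top(\lambda-\hat\mu)=O(E). \tag{13}
$$

In case (I), this gives $\|\lambda-\hat\mu\|\le C_0E$.

Let $N>1$ be a constant to be chosen. All constants in Steps 2–4 are independent of $N$. Let $[0,T)$ be the largest interval on which the solution exists, stays in $\mathcal B$, and, in case (I), satisfies $E<N\delta$. On this interval, define $r(t)$ as follows.

- In case (G), $r:=0$.
- In case (L), $r:=e^{-\gamma t}\,b|_{t=0}$.
- In case (I), $r_j:=b_j$ if $\hat\mu_j>C_0N\delta$, and $r_j:=0$ otherwise.

Set $\omega:=0$ in case (G) and $\omega:=\delta e^{-\gamma t/2}$ otherwise. Define

$$
\Omega:=\omega(E+\omega),\qquad \ell:=\lambda^\top(b-r).
$$

In case (L), $\dot b\ge-\gamma b$. In case (I), $\hat\mu_j>C_0N\delta$ forces $\lambda_j>0$, and hence $\dot b_j=-\alpha_j(b_j)$. In all cases, therefore,

$$
0\le r\le b,\qquad\dot r=-\alpha(r),\qquad r=O(\omega),\qquad\ell\ge0 .
$$

For each $j$, either $r_j\in\{0,b_j\}$ or $\alpha_j$ is linear. Consequently,

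$$
\lambda^\top(\alpha(b)-\alpha(r))\ge(\gamma-o(1))\ell,\qquad
\lambda^\top(\psi(b)-\psi(r))\ge(\gamma^2-o(1))\ell. \tag{14}
$$

Each $q\in\{r,\alpha(r),\psi(r)\}$ has the form $-Au+O(\omega^2)$ with $u=O(\omega)$. In case (I), this holds because $A$ is onto. In case (L), it follows from $b|_{t=0}=-Ax(0)+O(\delta^2)$. By (13),

$$
(\lambda-\hat\mu)^\top q=O(\Omega),\qquad q\in\{r,\alpha(r),\psi(r)\}. \tag{15}
$$

Now write $r=-Au+O(\omega^2)$. Then $g(x-u)=r-b+O(\Omega)$, so the error bound provides $y\in\mathcal S$ with $y=x-u+O(\Omega)$. For $\zeta\in\{z^\star,\hat z\}$ and bounded $\nu\in\mathcal M(\zeta)$, we have $\nabla_xP_\kappa(0,\zeta)=-A^\top\nu$. Thus

$$
P_\kappa(y,\zeta)=P_\kappa(x,\zeta)-\nu^\top r+O(\Omega),\qquad\|y\|^2=\|x\|^2+O(\Omega).
$$

For small $\mathcal B$, (12) applies at $y$. Together with (6), it gives

$$
P(x,\zeta)-\nu^\top r\ge c_1\|x\|^2+\tfrac\theta2\|h\|_{K_i}^2-C\Omega. \tag{16}
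$$

*Step 3: Three dissipation inequalities.*

Define

$$
U_1:=\tfrac12\|x\|^2+\tfrac12\|z-\hat z\|^2_{K_i^{-1}},\qquad U_2:=P-\hat\mu^\top r,\qquad U_3:=W-\hat\mu^\top\alpha(r).
$$

At a given time, let $\varphi:=P(\cdot,z)+\lambda^\top g$. Then $\varphi(0)=0$ and $\nabla\varphi(x)=-v$. Taylor's formula gives

$$
2\varphi(x)=\bigl(\nabla\varphi(0)+\nabla\varphi(x)\bigr)^\top x+o(\|x\|^2).
$$

Choose $\mu$ by (10) with $\nu=\lambda$, and evaluate $\nabla\varphi(0)^\top x$ by (11) with $\zeta=z$. We obtain

$$
\dot U_1=x^\top v+(z-\hat z)^\top h=-P(x,z^\star)-P(x,\hat z)+(\lambda+\mu)^\top b+o(\|x\|^2).
$$

By (10) and (15),

$$
(\lambda+\mu)^\top b\le(2+o(1))\ell+\mu^\top r+\hat\mu^\top r+C\Omega .
$$

Applying (16) twice yields

$$
\dot U_1\le-(2c_1-o(1))\|x\|^2-\theta\|h\|_{K_i}^2+(2+o(1))\ell+C\Omega. \tag{17}
$$

From (4), (14) and (15),

$$
\dot U_2\le-\|v\|^2+\|h\|_{K_i}^2-(\gamma-o(1))\ell+C\Omega. \tag{18}
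$$

Suppose $\rho<\infty$, and fix $\epsilon>0$. There is $C_\epsilon$ such that, for all $d$ and all $\mu\in\mathcal M(z^\star)$ in our bounded set,

$$
d^\top\bigl(Q(\mu)+\kappa H_\star^\top H_\star\bigr)d\ge-(\rho+\epsilon)\|d\|^2-C_\epsilon\sum_j(\mu_jA_jd)^2 ,
$$

where $A_j$ is the $j$th row of $A$. Otherwise, a limit of violating pairs $(d,\mu)$ with $\|d\|=1$ and $C_\epsilon\to\infty$ would contradict the definition of $\rho$.

We apply this with $d=v$. Here $\Sigma=Q(\mu)+H_\star^\top K_pH_\star+o(1)$, and complementarity gives

$$
\mu_jA_jv=\lambda_j\alpha_j(b_j)+o(\|v\|)=O(\ell+\omega)+o(\|v\|).
$$

Since $\ell^2=o(\ell)$ and $\omega^2\le\Omega$, relations (5), (14) and (15) imply, almost everywhere,

$$
\dot U_3\le(\rho+\epsilon+o(1))\|v\|^2-(\gamma^2-o(1))\ell+C\Omega. \tag{19}
$$

*Step 4: The Lyapunov estimate.*

Fix $\eta>0$ with $\eta\|h\|_{K_i}^2\le c_1\|x\|^2$ near $0$. Set

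$$
a_2:=\theta+\eta,\qquad a_3:=\frac2{\gamma(\gamma+\rho)},\qquad U:=U_1+a_2U_2+a_3U_3 .
$$

If $\rho=\infty$, then $a_3=0$ and (19) is not needed. Otherwise $a_3\rho=\theta$, and we fix $\epsilon$ with $a_3\epsilon\le\eta/2$. In both cases,

$$
a_2\gamma+a_3\gamma^2=2+\eta\gamma .
$$

Add (17)–(19) with these weights and then shrink $\mathcal B$. This gives

$$
\dot U\le-c\bigl(\|x\|^2+\|v\|^2+\ell\bigr)+C\Omega .
$$

Let $D:=\Delta^2+\lambda^\top\alpha(b)$ in case (G), and $D:=\Delta^2$ otherwise. This is a continuous function of the state. By (9),

$$
\dot U\le-cD+C\Omega. \tag{20}
$$

We next bound $U$ from both sides. By (14)–(16),

$$
U_2\ge(z-\hat z)^\top h+\tfrac{a_2}2\|h\|_{K_i}^2-C\Omega,\qquad U_3\ge-C\Omega .
$$

Completing the square gives

$$
U\ge\tfrac12\|x\|^2+\tfrac12\|z-\hat z+a_2K_ih\|_{K_i^{-1}}^2-C\Omega\ge cE^2-C\Omega. \tag{21}
$$

For the upper bound, note that $U_2=\varphi(x)+\ell+O(\Omega)$ and $|\varphi(x)|\le\|v\|\|x\|+C\|x\|^2$. Also $U_3=O(E^2+\ell+\Omega)$. Hence $U\le C(E^2+\ell+\Omega)$.

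At $t=0$ we have $E=\delta$. Moreover, $\ell\le CD(0)$ in case (G), $\ell=0$ in case (L), and $\ell\le CN\delta^2$ in case (I). Thus $U(0)\le CND(0)$.

Let $E_*:=\sup_{[0,T)}E$, so that $\Omega\le2\omega E_*$. Integrating (20) and using (21) gives

$$
E(t)^2+\int_0^tD\le CND(0)+C\delta E_* .
$$

Taking suprema and applying Young's inequality, we find $C_1$ independent of $N$ with

$$
E_*^2+\int_0^TD\le C_1ND(0). \tag{22}
$$

Fix $N>\max\{1,4C_1\}$. In case (I), this ensures $E_*\le N\delta/2$. In every case $D(0)\le C\delta$, so a solution starting sufficiently near $\xi^\star$ stays in the concentric ball of half the radius of $\mathcal B$. By Lemma 1, $T=\infty$. Estimate (22) also shows that $\xi^\star$ is stable.

*Step 5: Exponential decay.*

We finish with an integral argument of Datko's type [15]. By stability, if $\xi(0)$ is close enough to $\xi^\star$, then (22) applies to every tail of the solution. Thus $Y(t):=\int_t^\infty D$ satisfies $Y\le CD=-C\dot Y$. Hence $Y(t)\le CD(0)e^{-2\beta t}$ for some $\beta>0$.

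Since $|\dot\Delta|\le C\Delta$ almost everywhere,

$$
\Delta(t)^2\le C\int_t^{t+1}\Delta^2\le CY(t).
$$

Integrating $\|\dot\xi\|\le C\Delta$ shows that $\xi(t)$ converges to some $\bar\xi\in\mathcal E$, with

$$
\|\xi(t)-\bar\xi\|\le Ce^{-\beta t}D(0)^{1/2}.
$$

This gives (7) in case (G), and (8) in cases (L) and (I). ∎

## Appendix C. Proof of Theorem 2

We keep the normalization of Appendix B. The filter depends on $k_p$ and $z$ only through $w:=z+k_ph(x)$. The proof of Lemma 1, applied with $K_p=0$, gives a multiplier bound $R$ for $(x,w)$ near $\xi^\star$ that is independent of $k_p$. For each admissible gain, (8) implies that $\xi^\star$ is stable.

*Step 1: An error bound.*

For $x_0\in\mathcal S$ and $\nu\ge0$ with $\|\nu\|\le R$, define

$$
\sigma(x_0,w,\nu)^2:=\|\nabla_x\mathcal L(x_0,w,\nu)\|^2+\|h(x_0)\|^2-\nu^\top g(x_0).
$$

We claim that, for $\xi_0:=(x_0,w)$ near $\xi^\star$,

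$$
\operatorname{dist}(\xi_0,\mathcal E)\le C\sigma. \tag{23}
$$

Fix one admissible gain, take a solution from $\xi_0$, and let $\chi(t):=\|\xi(t)-\xi_0\|$. With $w$ held fixed, (3) gives

$$
\tfrac{d}{dt}P(x,w)\le-\|v\|^2+C\chi\|v\| .
$$

The function $P(\cdot,w)+\nu^\top g$ has gradient $O(\sigma)$ at $x_0$, and $g(x)\le0$. Hence

$$
P(x,w)-P(x_0,w)\ge-C\bigl(\sigma^2+\|x-x_0\|^2\bigr).
$$

Since $\|x-x_0\|^2\le2\int_0^t\chi\|v\|$, these estimates and Young's inequality imply

$$
\int_0^t\|v\|^2\le C\sigma^2+C\int_0^t\chi^2 .
$$

Also $\|\dot z\|\le C(\sigma+\chi)$. On a fixed interval $[0,T]$, therefore,

$$
\chi(t)^2\le T\int_0^t\|\dot\xi\|^2\le C_T\Bigl(\sigma^2+\int_0^t\chi^2\Bigr).
$$

Gronwall's inequality gives $\chi(T)\le C_T'\sigma$. By (8), we can choose $T$, independently of $\xi_0$, so that $\Delta(T)\le\Delta(0)/2$. Then $\Delta(0)\le2\chi(T)$, which proves (23).

*Step 2: Quadratic growth.*

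Now consider any admissible $k_p$ and a solution that stays sufficiently near $\xi^\star$. Put $w:=z+k_ph$. Along the solution,

$$
\sigma^2:=\sigma(x,w,\lambda)^2=\|v\|^2+\|h\|^2+\lambda^\top b .
$$

Taylor's formula and (23) give

$$
\begin{aligned}
(w-z^\star)^\top h&=\mathcal L(x,w,\lambda)-\mathcal L(x,z^\star,\mu^\star)+\lambda^\top b-\mu^{\star\top}b\\
&\le\|v\|\|x\|+C\|x\|^2+\lambda^\top b\le C_2\sigma^2,
\end{aligned}
$$

where $C_2$ is independent of $k_p$.

Set $c_2:=\min\{1,\gamma/2\}$ and $a:=c_2/(2C_2)$. Choose an admissible gain with $ak_p\ge\|K_i\|+c_2$. By (4), the function $\Phi:=P+\frac a2\|z-z^\star\|_{K_i^{-1}}^2$ satisfies

$$
\dot\Phi=-\|v\|^2-\lambda^\top\alpha(b)+\|h\|_{K_i}^2+a(w-z^\star)^\top h-ak_p\|h\|^2\le-\tfrac{c_2}2\sigma^2 .
$$

Using (23) again,

$$
\dot\Phi\le-c\bigl(\|v\|^2+\|x\|^2\bigr)\le c\,\tfrac d{dt}\|x\|^2 .
$$

Start from $(x_0,z^\star)$, with $x_0\in\mathcal S$ sufficiently small. Since $x(t)\to0$ and $z(t)$ converges, the limit of $\Phi$ is nonnegative. Integration gives $P_{k_p}(x_0,z^\star)\ge c\|x_0\|^2$. This is Assumption 2 with $\kappa=k_p$. The stated equivalence now follows from Theorem 1. ∎

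## Appendix D. Proof of Theorem 3

Once Lemma 2 is available, the invariance argument of [1] applies. By (5) and (c),

$$
\dot W\le-(k_p-\kappa_0)\|Hv\|^2-\lambda^\top\psi(b)\le0. \tag{24}
$$

Thus $h$, $v$ and $\lambda^\top\alpha(b)$ are bounded, and so is $x$ by (b).

Suppose $(z,\lambda)$ is unbounded along a sequence of times. Divide (3) by its norm and pass to a limit. At some point of $\mathcal S^\star$ we obtain $H^\top\bar z+G^\top\bar\lambda=0$, where $(\bar z,\bar\lambda)\neq0$ and $\bar\lambda\ge0$ is supported on the active set. This contradicts (a). The solution is therefore bounded, and it exists for all $t\ge0$ by Lemma 1.

By continuity of $v$ and the Arzelà–Ascoli theorem, each limit point lies on a solution contained in the limit set. Along that solution $W$ is constant, so (24) gives $Hv=0$ and $\lambda^\top\alpha(b)=0$. Then $h$ is constant, and boundedness of $z$ forces $h=0$. Hence $\|v\|$ is constant. By (4), $\dot P=-\|v\|^2$, and $P$ is bounded, so $v=0$. Every limit point is thus an equilibrium.

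Finally, suppose a limit point $\xi^\star$ satisfies Assumption 2 with $\kappa=k_p$. In Appendix B, the definition of $\rho$ is used only to bound $v^\top\Sigma v$ from below in (19). With the multipliers in (c), which are locally bounded by Lemma 1, we have $v^\top\Sigma v\ge0$. That proof therefore applies with $\rho=\theta=0$ to solutions in $\mathcal S^\star\times\mathbb R^p$. Our solution comes arbitrarily close to $\xi^\star$, so it converges exponentially, and its limit must be $\xi^\star$. ∎

## Appendix E. Proof of Proposition 1

We construct a solution that spirals out of the equilibrium. Identify $\mathbb R^2$ with $\mathbb C$ and write $x=(y,x_3)$. For $N\in\mathbb N$ and $M>0$, set

$$
f=x_3+\tfrac12|y|^2,\qquad h=y,\qquad g_0=-x_3,\qquad g_j=-x_3-Mq_j(y),
$$

$$
q_j(y):=\tfrac12|y|^2+\tfrac1{2\sqrt2}\operatorname{Re}\bigl(e^{-2\pi\mathrm ij/N}y^2\bigr),\qquad j=1,\dots,N .
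$$

Take $\alpha_j(s)=2s$, so that $\gamma=2$. Since $q_j\ge0$, we have $\mathcal S=\{x_3\ge0\}$. At $\xi^\star=0$, MFCQ holds for $g$, and Assumption 2 holds with $\kappa=0$.

For $\eta>0$ and $B>2(1+\eta)$, let $K_p=k_pI$ and $K_i=k_iI$, where

$$
s_0:=\eta+\mathrm i(1+\eta),\qquad k_p:=B-2(1+\eta),\qquad k_i:=B|s_0|^2 .
$$

As $\eta\to0$ and $B\to\infty$, we have $k_p/k_i\to1$. Fix $\eta$ and $B$ so that $k_p>\tau k_i/2$.

*The filter on $\{x_3=0\}$.* For $y\ne0$, the gradient of $q_j$ is $yn_j$, where

$$
n_j:=1+2^{-1/2}e^{2\pi\mathrm ij/N}\bar y/y .
$$

These numbers satisfy $|n_j|\ge1-2^{-1/2}$ and $|\arg n_j|\le\pi/4$. Let $j_0$ minimize $\arg n_j$, and put $\phi(y):=\pi/2+\arg n_{j_0}$. The function $\phi$ is continuous and tends uniformly to $\pi/4$ as $N\to\infty$.

Set $\zeta:=z/y$, and define real numbers $a,a'$ by

$$
(k_p+\zeta)e^{-\mathrm i\phi}=-a-\mathrm ia' .
$$

Suppose $a>0$ and $0<a'\le M(1-2^{-1/2})$. Then (3) holds with

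$$
v_3=0,\qquad v_y=sy,\qquad s:=-1+ae^{\mathrm i\phi},\qquad\lambda_{j_0}=\frac{a'}{M|n_{j_0}|},\qquad\lambda_0=1-\lambda_{j_0},
$$

and all other multipliers zero. Stationarity follows by substitution. The CBF constraints read $v_3\ge0$ and $v_3+M\langle yn_j,v_y+y\rangle\ge0$. They hold because $\phi-\arg n_j\in[0,\pi/2]$, and they are tight for the indices $0$ and $j_0$. In this region the flow is

$$
\dot y=sy,\qquad\dot\zeta=k_i-s\zeta. \tag{25}
$$

*Instability.* First replace $\phi$ by $\pi/4$. Then

$$
s=-1-\tfrac12(1+\mathrm i)\bigl(k_p+\operatorname{Re}\zeta+\operatorname{Im}\zeta\bigr).
$$

At $\zeta_0:=B\bar s_0$, we have $s=s_0$, $a>0$, $a'>0$ and $\dot\zeta=0$. The real Jacobian of the $\zeta$-equation at this point is

$$
\begin{pmatrix}-\eta&1+\eta\\-1-\eta&-\eta\end{pmatrix}+\frac B2\begin{pmatrix}1+2\eta&1+2\eta\\-1&-1\end{pmatrix}.
$$

Its trace is $\eta(B-2)>0$, and its determinant is $|s_0|^2+B(1+2\eta)>0$. So $\zeta_0$ is a source. There is thus a small closed elliptical disk $\mathcal D$ around $\zeta_0$ such that the field points strictly outward on $\partial\mathcal D$, while $a>0$, $a'>0$ and $\operatorname{Re}s>\eta/2$ on $\mathcal D$.

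For large $N$, these strict inequalities also hold with the true angle $\phi(y)$, uniformly in $y\neq0$. Fix such an $N$. Then choose $M$ so large that $a'\le M(1-2^{-1/2})$ on $\mathcal D$.

Solve (25) backward in time from $(y,\zeta)=(1,\zeta_0)$, using Peano's theorem. The variable $\zeta$ cannot leave $\mathcal D$, so $s$ is bounded. The solution therefore exists for all $t\le0$, with $0<|y(t)|\le e^{\eta t/2}$. It yields a nonconstant solution of (2) that tends to $\xi^\star$ as $t\to-\infty$. Hence $\xi^\star$ is unstable. ∎

## Appendix F. Proof of Proposition 2

Let $M>2$ and $h\equiv0$. Take

$$
f=x_2+\tfrac12x_1^2,\quad g_1=-x_2-\tfrac M2x_1^2,\quad g_2=-x_2,\quad\alpha_1(s)=s,\quad\alpha_2(s)=2s .
$$

Assumptions 1 and 2 hold at the origin, and the gains play no role. Start from $x_1=b_1=\delta$ with $0<\delta<M^{-2}$. The initial distance to $\mathcal E$ is at most $\sqrt2\,\delta$.

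As long as $M^2x_1^2\le b_1\le\delta$, (3) holds with

$$
\lambda_2=0,\qquad\lambda_1=\frac{1+Mx_1^2-b_1}{1+M^2x_1^2}\in\bigl[\tfrac12,1\bigr].
$$

Indeed, these multipliers give

$$
\dot x_1=(M\lambda_1-1)x_1,\qquad\dot b_1=-b_1,\qquad\dot x_2+2x_2=b_1-M^2\lambda_1x_1^2\ge0 .
$$

Thus $b_1=\delta e^{-t}$ and $x_1^2\ge\delta^2e^{(M-2)t}$, until a finite time $T$ at which $M^2x_1^2=\delta e^{-T}$. It follows that $e^{-(M-1)T}\ge\delta$, and hence

$$
x_1(T)\ge M^{-1}\delta^{M/(2(M-1))}.
$$

Letting $\delta\to0$ excludes every exponent larger than $M/(2(M-1))$ in (7). This number tends to $1/2$ as $M\to\infty$. ∎
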